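# Subdivided Cliques in Preferential Attachment Graphs: Sharp Tail Bounds and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In a preferential attachment graph every new vertex sends out $m$ edges, favoring targets of high degree. Dreier, Kuinke and Rossmanith proved that for $m\ge2$ such a graph contains a one-subdivided clique of size $(\log n)^{1/4}$, except with probability at most $\exp(-c(\log n)^{1/4})$. We determine how far this trade-off between size and probability can be improved, for fixed $m\ge 2$ in the model of Bollobás and Riordan. The true failure probability is $\exp(-(c_m+o(1))\ln n/\ln\ln n)$ with an explicit constant $c_m$, so it is not polynomially small.

More generally, we compute the logarithm of the probability that a one-subdivided $K_k$ is missing (below the typical size) or present (above it) up to a factor $1+o(1)$. This requires that $k\to\infty$, that $k=o(\sqrt n)$, and that $k$ stays a constant factor away from the typical size. For fixed $k\ge4$ the clique is missing with probability $\exp(-\Theta((\log n)^{k/(k-2)}))$. The graph conditioned on missing the clique has a phase transition: for $k\sim\beta\sqrt{\ln\ln n}$, its maximum degree jumps from $\sqrt n(\log n)^{-1/2+o(1)}$ to $\sqrt n(\log n)^{1/2+o(1)}$ as $\beta$ passes an explicit constant.

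## 1 Introduction

Preferential attachment was proposed by Barabási and Albert [2] as an explanation for the heavy-tailed degrees of real networks. The resulting graph $G_m^n$ has $n$ vertices and only $mn$ edges, which makes it natural to ask whether algorithms for sparse graphs apply to it. The relevant dividing line is the one between nowhere-dense and somewhere-dense graph classes [15]. On nowhere-dense classes first-order model-checking takes almost linear time [11], while a class that contains arbitrarily large one-subdivided cliques is somewhere-dense.

Let $\kappa_n$ be the size of the largest one-subdivided clique in $G_m^n$, where $m\ge2$ is fixed. Demaine et al. [5] showed, for a variant of the model, that $\kappa_n\ge k$ has probability at least $k^{-O(k^2)}$. Dreier, Kuinke and Rossmanith [7] proved
$$\Pr\big[\kappa_n<\lfloor(\log n)^{1/4}\rfloor\big]\le e^{-c(\log n)^{1/4}},$$
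and hence that $G_m^n$ is asymptotically almost surely (a.a.s.) somewhere-dense. They later showed that $r$-shallow clique minors a.a.s. have size at most $(\log n)^{O(r^2)}$ [8], and gave a model-checking algorithm with almost linear expected running time [9]. As far as we know, these are the best previous bounds on $\kappa_n$. In this work we give matching upper and lower bounds for both of its tails.

**Missing Cliques.** Throughout, $L=(m-1)\ln n$. We define
$$\psi(u)=\Big(\int_0^1\frac{s^{m-1}e^{-us}}{(m-1)!}\,ds\Big)^{-1/m},\qquad B=\frac12\int_0^\infty(\psi(u)-u)\,du,\qquad A=B+\frac12\int_{-\infty}^0\psi(u)\,du.$$
Then $0<B<A<\infty$. For $m=2$, numerical integration gives $A\approx3.34$ and $B\approx1.48$. The scale of the lower tail is
$$T_k=\frac{L}{-\ln\big(1-L^{-2/(k-2)}\big)}.$$

**Theorem 5.6.** *If $k\to\infty$ and $k=o(L/\ln L)$, then*
$$-\ln\Pr[\kappa_n<k]\sim\min\{AT_k,\;BT_{k-1}\}.$$
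*If $k\ge4$ is fixed, then $-\ln\Pr[\kappa_n<k]=\Theta\big((\ln n)^{k/(k-2)}\big)$.*

At the size considered in [7], the failure probability is therefore
$$\exp\Big(-\big(4(m-1)B+o(1)\big)\frac{\ln n}{\ln\ln n}\Big).$$
A polynomially small failure probability is possible only for cliques of size $O(\log\log n)$ (Corollary 5.7).

**Hubs.** The two terms in Theorem 5.6 come from two opposite constructions. In the first, the early vertices share their edges so evenly that none of them becomes rich. In the second, the first vertex becomes so rich that it starves the other early vertices. The second construction is more likely to occur, but its hub extends cliques by one vertex, so the rest of the graph has to avoid $K_{k-1}$. This loss of a single vertex decides the competition when $k$ is small. The switch is visible in the conditioned graph.

**Theorem 5.8.** *Let $k\sim\beta\sqrt{\ln\ln n}$ with $\beta>0$ fixed, and let $\beta_*=\sqrt{2/\ln(A/B)}$. Conditioned on $\kappa_n<k$, the maximum degree of $G_m^n$ is a.a.s. $\sqrt n(\ln n)^{-1/2+o(1)}$ if $\beta<\beta_*$, and $\sqrt n(\ln n)^{1/2+o(1)}$ if $\beta>\beta_*$.*

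**Large Cliques.** Two further theorems treat larger sizes. Let $Q(u)=e^{-u}\sum_{i=0}^{m-1}u^i/i!$ and
$$\Lambda(\theta)=\frac12\int_0^\infty u\Big(1-\big(1+(e^\theta-1)Q(u)\big)^{-1/m}\Big)du,\qquad I(x)=\sup_{\theta\in\mathbf R}\big(\theta x-\Lambda(\theta)\big).$$
On $(0,\infty)$ the function $I$ is finite and continuous, and it vanishes only at $(m+1)/4$.

**Theorem 4.4.** *Let $k\sim xL/\ln L$ with $x>0$ fixed. If $x<(m+1)/4$, then $-\ln\Pr[\kappa_n<k]\sim I(x)L/\ln L$. If $x>(m+1)/4$, then $-\ln\Pr[\kappa_n\ge k]\sim I(x)L/\ln L$.*

**Theorem 4.5.** *Let $k=\omega(L/\ln L)$ and $k=o(\sqrt n)$, and put $L_k=(m-1)\ln(n/k^2)$. Then*
$$-\ln\Pr[\kappa_n\ge k]\sim k^2\,\frac{\ln L_k}{L_k}.$$

The two tails meet at the typical size $\frac{m+1}{4}L/\ln L$. The range of Theorem 4.5 ends at the natural scale, because a one-subdivided $K_k$ has $\binom{k+1}2$ vertices.

**Techniques.** We use the description of $G_m^n$ by random intervals due to Bollobás and Riordan [3], in a Poisson form that also appears in [16, 17]. From [7] we take the observation that the common neighbors of two early vertices accumulate like a harmonic series. Our main task is to find the exact cost of changing the lengths of many intervals at once. We do this by adapting the classical exponential change of measure for renewal processes to a slowly increasing rate.

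Earlier work on preferential attachment covers large deviations of the empirical degree distribution [4] and expected numbers of fixed subgraphs [10]. Hubs are known to drive upper tails of clique counts in inhomogeneous random graphs [14], whereas here a hub helps to *avoid* a subgraph. For $G(n,p)$, the probability of avoiding a subgraph is a classical subject [12] with phase transitions of its own [13].

## 2 Preliminaries

Implicit constants may depend on $m$ and on parameters that are declared fixed. We always take $0<\varepsilon,\eta<1$. An event is *$T$-negligible* if its probability is $e^{-\omega(T)}$. When a proof distinguishes ranges of $k=k(n)$, we tacitly pass to subsequences.

### 2.1 The Preferential Attachment Graph Model

We use the model of [3], which is also the model of [7]. In $G_1^t$, vertex $t$ attaches to an older vertex of degree $d$ with probability $d/(2t-1)$ and to itself with probability $1/(2t-1)$. Contracting consecutive blocks of $m$ vertices of $G_1^{mn}$ gives $G_m^n$.

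Let $R_1<R_2<\cdots$ be a Poisson process $R$ on $(0,\infty)$ with intensity $2x\,dx$, and let $R_0=0$. Equivalently, the squares $R_i^2$ form a Poisson process of rate one. Put $X_v=R_{mv}$. Vertex $v$ owns the interval $J_v=(X_{v-1},X_v]$, whose length $w_v$ is its *weight*. It also owns the *stubs* $i$ with $m(v-1)<i\le mv$.

Let $U_1,U_2,\dots$ be uniform on $[0,1]$, independent of each other and of $R$. Stub $i$ *lands* at $U_iR_i$. It creates an edge from its owner to its *target*, the vertex whose interval contains the landing point.

**Proposition 2.1** ([3]). *The graph created on the vertices $1,\dots,n$ is distributed as $G_m^n$.*

In [3] this is phrased with $mn$ independent pairs of uniform points in $[0,1]$. The ordered right endpoints of the pairs are distributed as $(R_i/R_{mn+1})_{i\le mn}$, so the two versions differ only by scaling.

The increments $\xi_v=X_v^2-X_{v-1}^2$ are independent Gamma variables of shape $m$, and $w_v\le\xi_v/X_v$. We have $\Pr[\xi_v>u]=Q(u)\le2^me^{-u/2}$. This is also the probability that a Poisson variable of mean $u$ is smaller than $m$. For fixed $\varepsilon$, Chernoff bounds show that with probability $1-e^{-\Omega(t_0)}$
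$$\frac{mt}{1+\varepsilon}\le X_{t-1}^2\le X_t^2\le(1+\varepsilon)mt\qquad\text{for all }t>t_0.\tag{1}$$

### 2.2 Subdivided Cliques

**Definition 2.2.** The *one-subdivision* of a graph $H$ replaces every edge by a path of length two. The vertices of $H$ are the *principal vertices* and the new vertices are the *connectors*. We write $\kappa_n$ for the largest $k$ such that the one-subdivision of $K_k$ is a subgraph of $G_m^n$.

Deleting a vertex from a graph lowers the size of its largest one-subdivided clique by at most one.

### 2.3 Probabilistic Tools

Besides Chernoff bounds and Turán's theorem we need four standard results.

- **Janson's inequality** [12]. Consider a family of possible subgraphs of a random graph with independent edges. Let $\mu$ be the expected number that are present. Let $\bar\Delta$ be the expected number of ordered pairs of present members, equal or not, that share an edge. Then none is present with probability at most $e^{-\mu^2/(2\bar\Delta)}$.
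- **The local lemma** [1]. Suppose each of finitely many events $E$ depends on at most $r$ out of a set of independent variables. Suppose that for each variable, the probabilities of the events depending on it sum to at most $1/(4r)$. Then no event occurs with probability at least $\exp(-4\sum_E\Pr[E])$. This is the general local lemma with $x_E=2\Pr[E]$.
- **Reimer's inequality** [18]. In a finite product space, the probability that $E_1,\dots,E_r$ are certified by pairwise disjoint sets of coordinates is at most $\prod_i\Pr[E_i]$.
- **The Gärtner–Ellis theorem** [6]. Suppose $T^{-1}\ln\mathrm E[e^{\theta N}]$ converges for all real $\theta$ to a finite differentiable function as $T\to\infty$. Then $N/T$ satisfies a large deviation principle with speed $T$, whose rate function is the Legendre transform of the limit.

## 3 Weight Bounds in Preferential Attachment Graphs

This section concerns only the infinite sequence of weights. We let $w\to0$, put $T=w^{-2}$, and study
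$$N(w)=|\{v:w_v\ge w\}|\qquad\text{and}\qquad N^*(w)=\sum_v\lfloor w_v/w\rfloor.$$
The second quantity counts the pieces of length $w$ that can be cut from the intervals $J_v$. We first estimate exponential moments (Section 3.1) and then turn them into tail bounds (Section 3.2).

### 3.1 Exponential Moments

A *test function* is one of the following functions on $(0,\infty)$:

- $g_\theta$ with $\theta\in\mathbf R$, which equals $1$ on $(0,1)$ and $e^\theta$ elsewhere;
- the *truncation* $g_\theta\mathbf 1_{(0,D)}$ with $D\ge1$, and in particular $\chi=\mathbf 1_{(0,1)}$;
- $g^*_\theta(s)=e^{-\theta\lfloor s\rfloor}$ with $\theta>0$.

For a test function $g$ let
$$Z_g(u)=\int_0^\infty g(s)\frac{s^{m-1}e^{-us}}{(m-1)!}\,ds.$$
On the interval where it is finite, $Z_g$ decreases continuously from $\infty$ to $0$. So for each $\lambda>0$ there is a unique $u_g(\lambda)$ with $\lambda^mZ_g(u_g(\lambda))=1$. It is increasing in $\lambda$ and monotone in $g$. We define
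$$\Phi_g(\lambda_0)=\frac12\int_{\lambda_0}^\infty(u_g(\lambda)-\lambda)\,d\lambda\qquad(\lambda_0\ge0).$$
This integral converges absolutely. Indeed, $\chi\le g\le g_\theta$ for some $\theta$, and for $u>0$
$$Z_\chi(u)=u^{-m}(1-Q(u)),\qquad Z_{g_\theta}(u)=u^{-m}\big(1+(e^\theta-1)Q(u)\big),\qquad Z_\chi(-u)=\Omega(e^{u/2}).$$
Hence the integrand decays exponentially at infinity and is $O(\ln(1/\lambda))$ at zero.

The inverse of $u_g$ is $Z_g^{-1/m}$, which equals $\psi$ for $g=\chi$. Let $\lambda_*=\psi(0)$. Computing the area between the graph of $u_g$ and the diagonal in both orders of integration gives
$$\Lambda(\theta)=\Phi_{g_\theta}(0),\qquad A=-\Phi_\chi(0),\qquad B=\lambda_*^2/4-\Phi_\chi(\lambda_*).\tag{2}$$

**Lemma 3.1.** *For every fixed test function $g$ we have $\mathrm E\big[\prod_vg(w_v/w)\big]\le e^{(\Phi_g(0)+o(1))T}$.*

*Proof.* Let $h=2/T$ and $Y_v=X_v/w$. The rescaled Poisson process has intensity $hz\,dz$. Thus $(Y_v)$ is a Markov chain whose step from $x$ to $x+s$ has density
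$$q_x(s)=\frac{s^{m-1}}{(m-1)!}\,h^m(x+s/2)^{m-1}(x+s)\exp\Big(-\int_x^{x+s}hz\,dz\Big).$$
Let $W=h^{-3/2}$ and let $\tau$ be the first $v$ with $Y_v\ge W$.

We first dispose of the steps after $\tau$. Given the process up to $Y_\tau$, divide $(Y_\tau,\infty)$ into open cells of length $1/2$. Every later step of length at least one covers its own cell with fewer than $m$ points. The cells are independent, and the expected number of such cells is at most
$$\sum_{i\ge0}Q\big(h(W+i/2)/2\big)=O(h^{-1}e^{-hW/4})=o(1).$$
Since $g$ is bounded and equals one on $(0,1)$, it follows that, uniformly,
$$\mathrm E\Big[\prod_{v>\tau}g(w_v/w)\Bigm|Y_1,\dots,Y_\tau\Big]=1+o(1).\tag{3}$$

Now put $\Pi_v=\prod_{i\le v}g(w_i/w)$ and
$$f(x)=(x+1)^{-m}\exp\Big(-\int_0^x\big(u_g(h(z+1))-hz\big)dz\Big).$$
We use $(x+s/2)^{m-1}(x+s)\le(x+s+1)^m$ and the monotonicity of $u_g$ to get
$$\int_0^\infty g(s)q_x(s)\frac{f(x+s)}{f(x)}\,ds\le(h(x+1))^mZ_g\big(u_g(h(x+1))\big)=1.$$
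So $\Pi_vf(Y_v)$ is a nonnegative supermartingale and $\mathrm E[\Pi_\tau f(Y_\tau)]\le1$. For $W\le x\le2W$,
$$-\ln f(x)=m\ln(x+1)+hx+\frac1h\int_h^{h(x+1)}(u_g(\lambda)-\lambda)\,d\lambda=(\Phi_g(0)+o(1))T.$$
This bounds the contribution of the event $Y_\tau\le2W$ to $\mathrm E[\Pi_\tau]$ as required.

The opposite event has probability at most $Q(3hW^2/2)=e^{-\Omega(T^2)}$. At most $W+1$ of the first $\tau$ steps have length at least one, so $\Pi_\tau\le e^{O(T^{3/2})}$. The remaining contribution is therefore $e^{-\Omega(T^2)}$, and (3) completes the proof. ∎

**Lemma 3.2.** *Let $g$ be a fixed truncation. Suppose that $x/w\to\infty$ and $2wx\to\lambda_0\in[0,\infty)$. Then for all $j\ge1$*
$$\mathrm E\Big[\prod_{v>j}g(w_v/w)\Bigm|X_j=x\Big]\ge e^{(\Phi_g(\lambda_0)-o(1))T}.$$

*Proof.* We keep the notation of the previous proof, but start at $Y_j=x_0=x/w$ and let $\Pi_v$ be the product over $j<i\le v$. Let $g$ vanish on $[D,\infty)$. For small $w$ we have $D<x_0<W$. This time we define, for $y\ge x_0$,
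$$f(y)=\exp\Big(-\int_{x_0}^y\big(u_g(h(z-D))-hz\big)dz\Big).$$
If $s<D$ and $z\le y+s$, then $z-D\le y$. Therefore
$$\int_0^\infty g(s)q_y(s)\frac{f(y+s)}{f(y)}\,ds\ge(hy)^mZ_g(u_g(hy))=1.$$
So $\Pi_vf(Y_v)$, stopped at $\tau$, is a submartingale. For each $w$ it is bounded, because it vanishes unless $Y_v\le W+D$. Hence $\mathrm E[\Pi_\tau f(Y_\tau)]\ge1$. For $W\le y\le W+D$,
$$-\ln f(y)=\frac1h\int_{h(x_0-D)}^{h(y-D)}(u_g(\lambda)-\lambda)\,d\lambda-hD(y-x_0)=(\Phi_g(\lambda_0)+o(1))T.$$
The claim follows from (3). ∎

### 3.2 Tail Bounds

We can now describe the two constructions mentioned in the introduction.

**Definition 3.3.** In the *flat scenario* we put $j=\lceil T/\ln^2T\rceil$ and $d=w/(2m)$, and require
$$(i-\tfrac12)d<R_i\le id\quad\text{and}\quad U_i>1-\tfrac1{2i}\qquad\text{for all }i\le mj.\tag{4}$$
In the *hub scenario* we put $j=1$ and require $0\le X_1^2-\lambda_*^2T/4\le1$. In both scenarios we also require $w_v<w$ for all $v>j$.

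Condition (4) implies $w_v<w$ for $v\le j$. It also gives $U_iR_i>R_i-d/2>R_{i-1}$. In both scenarios, therefore, all stubs of the first $j$ vertices are loops. Moreover, $X_j\ge\sqrt T/\ln^3T$ for large $T$.

**Lemma 3.4.** *The flat scenario has probability at least $e^{-(A+o(1))T}$. The hub scenario has probability at least $e^{-(B+o(1))T}$.*

*Proof.* The vector $(R_1,\dots,R_{mj})$ has density $e^{-r_{mj}^2}\prod_i2r_i$ on increasing sequences. So (4) has probability at least
$$\Big(\frac{d^2}{4mj}\Big)^{mj}e^{-(mjd)^2}=e^{-o(T)}.$$
It implies $X_j/w\to\infty$ and $wX_j\to0$. In the hub scenario, the condition on $X_1$ has probability $e^{-(\lambda_*^2/4+o(1))T}$ and implies $2wX_1\to\lambda_*$. In both cases we apply Lemma 3.2 to $\chi$ and use (2). ∎

**Theorem 3.5.** *Let $T=w^{-2}\to\infty$.*

*(a) For fixed $0<x<(m+1)/4$ we have $\Pr[N(w)\le xT]=e^{-(I(x)+o(1))T}$. For fixed $x>(m+1)/4$ the same estimate holds for $\Pr[N(w)\ge xT]$.*

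*(b) For every $\varepsilon$ there is an $\eta$ such that, for large $T$,*
$$\Pr[N(w)\le\eta T]\le e^{-(B-\varepsilon)T}\qquad\text{and}\qquad\Pr[N^*(w)\le\eta T]\le e^{-(A-\varepsilon)T}.$$

*(c) If $k/T\to\infty$, then $\Pr[N(w)\ge k]\le e^{-(1-o(1))k^2/T}$. Moreover, for fixed $\varepsilon$ and large $T$,*
$$\Pr[w\le w_v\le(1+\varepsilon)w\text{ for all }v\le k]\ge e^{-(1+\varepsilon)^2k^2/T}.$$

*Proof.* (a) We have $e^{\theta N(w)}=\prod_vg_\theta(w_v/w)$. Lemma 3.1 bounds its expectation from above. For a lower bound we impose (4) and apply Lemma 3.2 to the truncation at $D$. As $D\to\infty$, the corresponding functions $Z$, $u$ and $\Phi$ increase to those of $g_\theta$ by monotone convergence. Hence $T^{-1}\ln\mathrm E[e^{\theta N(w)}]\to\Lambda(\theta)$.

The function $\Lambda$ can be differentiated under the integral, and
$$\Lambda'(0)=\frac1{2m}\int_0^\infty uQ(u)\,du=\frac{m+1}4.$$
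As $\theta\to-\infty$, it decreases to $-B$. As $\theta\to\infty$, the range $u\le\theta-1$ contributes $\Omega(\theta^2)$, since $Q(u)\ge e^{-u}$. So the convex function $I$ is finite and continuous on $(0,\infty)$, and its only zero is $(m+1)/4$. The Gärtner–Ellis theorem gives (a).

(b) For $\theta>0$, Markov's inequality and Lemma 3.1 bound the two probabilities by
$$e^{(\theta\eta+\Lambda(-\theta)+o(1))T}\qquad\text{and}\qquad e^{(\theta\eta+\Phi_{g^*_\theta}(0)+o(1))T}.$$
As $\theta\to\infty$ we have $Z_{g^*_\theta}(u)\to Z_\chi(u)$ for every real $u$. Thus $u_{g_\theta^*}$ decreases to $u_\chi$, and $\Phi_{g^*_\theta}(0)$ decreases to $-A$. We choose $\theta$ large and then $\eta$ small.

(c) Fix an integer $b>m$ and divide $(0,\infty)$ into open cells of length $d=w/b$. The $i$th cell is empty with probability $e^{-(2i-1)d^2}$, independently of the others. Every $J_v$ of length at least $w$ covers at least $b-m$ empty cells. With $r=k(b-m)$, summing geometric series gives
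$$\Pr[N(w)\ge k]\le\sum_{i_1<\dots<i_r}e^{-d^2\sum_l(2i_l-1)}=e^{-r^2d^2}\prod_{i=1}^r\big(1-e^{-2id^2}\big)^{-1}\le e^{-r^2d^2+\pi^2/(12d^2)}.$$
The exponent is $-(1-m/b)^2k^2/T+O(T)$. Since $T=o(k^2/T)$ and $b$ is arbitrary, the first claim follows.

For the second claim we use that $(X_1,\dots,X_k)$ has density
$$e^{-x_k^2}\prod_{v\le k}\frac{2x_v(x_v^2-x_{v-1}^2)^{m-1}}{(m-1)!}.$$
The region in question has volume $(\varepsilon w)^k$. On it, $x_v\ge vw$ and $x_v^2-x_{v-1}^2\ge vw^2$. Its probability is thus at least
$$e^{-(1+\varepsilon)^2k^2/T}\prod_{v\le k}\frac{2\varepsilon(v/T)^m}{(m-1)!}.$$
The last product is eventually at least one, because $k!\ge(k/e)^k$ and $k/T\to\infty$. ∎

## 4 Preferential Attachment Graphs with Large Cliques

Two early vertices $a$ and $b$ have about $Lw_aw_b$ common neighbors in expectation. We use this in two directions. Heavy vertices span subdivided cliques, and light vertices almost never do. Both statements fail so rarely that the tails of $\kappa_n$ can be read off from those of $N(w)$.

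### 4.1 Relation Between Weights and Cliques

Let $\mathcal P$ be a Poisson process of intensity $L'$ on the pairs $0\le x<x'\le M$, independent of $R$. Two disjoint intervals are *joined* if some pair of $\mathcal P$ has a point in each. Let $H$ be the graph on $\{v:X_v\le M\}$ in which $a$ and $b$ are adjacent if $J_a$ and $J_b$ are joined. Given $R$, the edges of $H$ are independent and have probabilities $1-e^{-L'w_aw_b}$.

**Lemma 4.1.** *Fix $\varepsilon$. Let $M\to\infty$, $M^2=o(t_0)$, $t_0=o(n)$ and $L'\le(1-\varepsilon)(m-1)\ln(n/t_0)$. There is a coupling in which $G_m^n$ contains the one-subdivision of $H$ outside an $M^2$-negligible event.*

*Proof.* Condition on an $R$ that satisfies (1) with $\varepsilon/4$. For any other $R$ we sample $\mathcal P$ independently. Call a vertex $t\in(t_0,n]$ *useful* if exactly two of its stubs land in $[0,M]$. Since $X_{t-1}>M$, such a vertex does not belong to $H$.

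The vertices are useful independently, with probabilities at least
$$(1-o(1))\binom m2\frac{M^2}{(1+\varepsilon/4)mt}.$$
Their number $V$ therefore has mean at least $(1-\varepsilon/2)\mu$, where $\mu=(m-1)M^2\ln(n/t_0)/2$.

Given which stubs land in $[0,M]$, their landing points are independent and uniform in $[0,M]$. List the pairs of landing points of the useful vertices and extend the list to an infinite sequence of independent uniform pairs. Let $\mathcal P$ consist of the first $V'$ pairs, where $V'$ is an independent Poisson variable of mean $L'M^2/2\le(1-\varepsilon)\mu$. For every $R$, this $\mathcal P$ has the required law.

By Chernoff bounds, $V'\le V$ except with probability $e^{-\Omega(\mu)}$. In that case every edge of $H$ has its own connector. Both $\mu$ and $t_0$ are $\omega(M^2)$. ∎

**Corollary 4.2.** *Fix $\varepsilon$, and let $M=L^6$, $t_0=\lceil L^{13}\rceil$ and $L'=L/(1+\varepsilon)$. Outside an $L^2$-negligible event, $G_m^n$ contains the one-subdivision of $H$, and $H$ contains every vertex of weight at least $L^{-2}$.*

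*Proof.* The first part is Lemma 4.1 with $\varepsilon/3$. For the second, divide $(M-1,\infty)$ into open cells of length $L^{-2}/2$. If $X_v>M$ and $w_v\ge L^{-2}$, then some cell has fewer than $m$ points. For the cell starting at $z$ this has probability at most $Q(zL^{-2})$. These probabilities sum to $e^{-\Omega(L^4)}$. ∎

**Lemma 4.3.** *Fix $\varepsilon$. Let $k=\Omega(L/\ln L)$ and $k=o(\sqrt n)$, and put $T=L_k/\ln L_k$. Call $v$ light if $w_v^2\le(1-\varepsilon)/T$. The event that $G_m^n$ contains a one-subdivided $K_k$ whose principal vertices are all light is $(k^2/T)$-negligible.*

*Proof.* Let $t_0=\lceil k^2L_k^{-1+\varepsilon/4}\rceil$. Since $L_k\to\infty$ and $L_k\le L$, we have
$$t_0=o(k^2),\qquad t_0=\omega(k^2/T),\qquad t_0=\omega(k\ln k+L).$$
With probability $1-e^{-\Omega(t_0)}$, (1) holds with $\varepsilon/4$ and $w_v\le\xi_v/\sqrt v\le v^{-1/4}$ for all $v>t_0^8$. We condition on such an $R$.

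For light vertices $a<b$, let $E_{ab}$ be the event that some $t\in(\max(b,t_0),n]$ has both $a$ and $b$ among its targets. A single $t$ does so with probability at most $(1+\varepsilon/4)(m-1)w_aw_b/t=o(1)$. As $(m-1)\ln(n/t_0)\sim L_k$, we get
$$\Pr[E_{ab}]\le1-e^{-(1+\varepsilon/2)L_kw_aw_b}\le p:=1-L_k^{-1+\varepsilon/2}.$$
If $b>t_0^8$, we also get $\Pr[E_{ab}]\le2Lb^{-1/4}\le pb^{-1/8}$. Thus $\Pr[E_{ab}]\le p\rho_b$, where $\rho_b=1$ for $b\le t_0^8$ and $\rho_b=b^{-1/8}$ otherwise.

Consider a subdivided clique with light principal set $S$. Call a pair $a<b$ in $S$ *exceptional* if its connector is at most $\max(b,t_0)$. A connector smaller than $b$ is the target of a stub of $b$. Since connectors are distinct, at most $t_0+mk\le2t_0$ pairs are exceptional.

Moreover, each $b>t_0$ is the larger vertex of at most $m$ exceptional pairs. Unless it is one of the $m+9$ smallest elements of $S$, it is therefore the larger vertex of at least nine other pairs.

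The events $E_{ab}$ of the non-exceptional pairs are certified by disjoint sets of stubs. Given $S$, there are at most $(ek^2/(2t_0))^{2t_0}\le L_k^{2t_0}$ choices for the exceptional pairs. By Reimer's inequality and the union bound, the probability in question is at most
$$n^{m+9}\Big(\sum_b\rho_b^9\Big)^k\,L_k^{2t_0}\,p^{\binom k2-2t_0}.$$
The first two factors are $e^{O(L+k\ln k)}=e^{o(t_0)}$. The last factor is $\exp(-\Omega(t_0L_k^{\varepsilon/4}))$. So the product is at most $e^{-t_0}$ for large $n$. ∎

### 4.2 Tight Bounds for Large Cliques

**Theorem 4.4.** *Let $k\sim xL/\ln L$ with $x>0$ fixed. If $x<(m+1)/4$, then $-\ln\Pr[\kappa_n<k]\sim I(x)L/\ln L$. If $x>(m+1)/4$, then $-\ln\Pr[\kappa_n\ge k]\sim I(x)L/\ln L$.*

*Proof.* Let $T=L/\ln L$ and $w_\pm=(1\pm\varepsilon)/\sqrt T$ with $\varepsilon<x/2$ fixed. We claim that outside a $T$-negligible event
$$\min\{N(w_+),\lceil2xT\rceil\}-\varepsilon T\le\kappa_n\le N(w_-)+\varepsilon T.\tag{5}$$
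The upper bound is Lemma 4.3 for cliques of size $\lceil\varepsilon T\rceil$, because $L_{\lceil\varepsilon T\rceil}\sim L$.

For the lower bound, take $\min\{N(w_+),\lceil2xT\rceil\}$ vertices of weight at least $w_+$ in the graph $H$ of Corollary 4.2. Each pair is non-adjacent with probability at most $L^{-1-\varepsilon}$. The number of non-edges has mean $o(T)$, so by Chernoff bounds it exceeds $\varepsilon T$ only on a $T$-negligible event. Deleting one end of each non-edge leaves a clique. This proves (5).

We now apply Theorem 3.5(a) to $w_+$ and $w_-$, let $\varepsilon\to0$, and use the continuity of $I$. ∎

**Theorem 4.5.** *Let $k=\omega(L/\ln L)$ and $k=o(\sqrt n)$. Then $-\ln\Pr[\kappa_n\ge k]\sim k^2\ln L_k/L_k$.*

*Proof.* Let $T=L_k/\ln L_k$ and $w_\pm=(1\pm\varepsilon)/\sqrt T$. Both $T$ and $k/T$ tend to infinity.

If $\kappa_n\ge k$, then either $N(w_-)\ge(1-\varepsilon)k$, or there is a one-subdivided clique of size $\lceil\varepsilon k\rceil$ whose principal weights are below $w_-$. Theorem 3.5(c) and Lemma 4.3 give
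$$\Pr[\kappa_n\ge k]\le e^{-((1-\varepsilon)^4-o(1))k^2/T}.$$

Conversely, the first $k$ weights lie in $[w_+,(1+\varepsilon)w_+]$ with probability at least $e^{-(1+\varepsilon)^4k^2/T}$. Apply Lemma 4.1 with $M=(1+\varepsilon)kw_+$, $t_0=k^2$ and $L'=L_k/(1+\varepsilon)$. Given such weights, the first $k$ vertices form a clique in $H$ with probability at least
$$(1-L_k^{-1-\varepsilon})^{k^2}=e^{-o(k^2/T)}.$$
The coupling fails on a $(k^2/T)$-negligible event. Letting $\varepsilon\to0$ finishes the proof. ∎

## 5 Preferential Attachment Graphs without Large Cliques

We first explain informally where $T_k$ comes from. Pushing the weights below $T^{-1/2}$ has probability $e^{-\Theta(T)}$. It leaves on the order of $T$ relevant vertices, and two of them have a common neighbor with probability at most about $p=1-e^{-L/T}$. Avoiding the remaining $T^kp^{\binom k2}$ expected cliques is affordable once their number is about $T$. This suggests the condition $Tp^{k/2}\approx1$.

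For $4\le k\le L$ let $p_k=L^{-2/(k-2)}$ and $y_k=-\ln(1-p_k)$, so that $T_k=L/y_k$. We also write $p_k(c)=1-e^{-cy_k}$. From $1-p_k\ge1/k$ and $y/(1+y)\le1-e^{-y}\le y$ we obtain
$$y_k\le\ln k,\qquad\frac L{\ln L}\le T_k\le L^2,\qquad\frac1{1+\ln k}\le\frac{T_kp_k}{L}=T_kp_k^{k/2}\le1.\tag{6}$$
The next lemma shows that this threshold is sharp when $k$ grows.

**Lemma 5.1.** *Fix $c>0$ with $c\ne1$, and let $k\to\infty$ with $k\le L$. There is a $\gamma>0$ such that, for large $n$, the quantity $T_kp_k(c)^{k/2}$ is at least $e^{\gamma\min(k,\ln L)}$ if $c>1$, and at most $e^{-\gamma\min(k,\ln L)}$ if $c<1$.*

*Proof.* Let $\zeta(y)=-\ln(1-e^{-y})$. The ratio $|\zeta(cy)-\zeta(y)|/\min(1,\zeta(y))$ is positive and continuous. It tends to $|\ln c|$ at zero, and to $1$ or $\infty$ at infinity. So it is bounded away from zero. Since $\frac k2\zeta(y_k)\ge\ln L$, we get
$$\tfrac k2\,\big|\ln p_k(c)-\ln p_k\big|=\Omega(\min(k,\ln L)).$$
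The claim follows from (6), because $\ln(1+\ln k)=o(\min(k,\ln L))$. ∎

### 5.1 Upper Bounds

**Lemma 5.2.** *Let $k\ge4$. Consider a random $k$-partite graph with parts of size at least $\eta T/k$, in which the edges between different parts are independent and have probability at least $p$. The probability that it has no $K_k$ is at most*
$$\exp\Big(-\frac T2\min\Big\{\frac{\eta^2Tp}{k^5},\ \Big(\frac{\eta^2Tp^{k/2}}{k^3}\Big)^{k-1}\Big\}\Big).$$

*Proof.* We may assume that all parts have size $\nu=\lceil\eta T/k\rceil$ and that all edges have probability $p$. In Janson's inequality,
$$\frac{\bar\Delta}{\mu^2}\le\sum_{i=2}^k\binom ki\nu^{-i}p^{-\binom i2}\le\sum_{i=2}^ka_i,\qquad a_i=\Big(\frac{k^2}{\eta T}\Big)^ip^{-\binom i2}.$$
The sequence $(a_i)$ is log-convex, so the sum is at most $k\max(a_2,a_k)$. Finally, $Tka_2=k^5/(\eta^2Tp)$ and $Tka_k\le\big(k^3/(\eta^2Tp^{k/2})\big)^{k-1}$. ∎

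For the next two lemmas we fix $\varepsilon$ and $\eta$, and put $c=1+\varepsilon$, $T=T_k$ and $w=c/\sqrt T$. We work in the graph $H$ of Corollary 4.2 and condition on $R$. By (6), the exceptional event of that corollary is $T$-negligible, and all weights used below exceed $L^{-2}$. Two disjoint intervals of length $w$ in $[0,M]$ are joined with probability $p_k(c)$.

**Lemma 5.3.** *If $k\to\infty$ and $k=o(L/\ln L)$, the event that $\kappa_n<k$ and $N(w)\ge\eta T$ is $T$-negligible. If $k\ge4$ is fixed, it has probability $e^{-\Omega(T)}$.*

*Proof.* Take $N=\lceil\eta T\rceil$ vertices of weight at least $w$. If $k\le e^{\sqrt{\ln L}}$, divide them evenly into $k$ parts and apply Lemma 5.2 with $\eta/2$. By (6) and Lemma 5.1, the minimum in that lemma tends to infinity if $k\to\infty$. For fixed $k$ it is bounded away from zero by (6).

If $k>e^{\sqrt{\ln L}}$, a pair is non-adjacent with probability at most
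$$(1-p_k)^c\le\Big(\frac{2\ln L}{k-2}\Big)^c=o(1/k).$$
We have $k=o(N)$, so by Turán's theorem a $K_k$-free graph on $N$ vertices has at least $N^2/(3k)$ non-edges. By Chernoff bounds this has probability $e^{-\Omega(N^2/k)}=e^{-\omega(T)}$. ∎

For small $k$ we must also account for the effect of a hub. Let $w_{\max}$ be the largest weight.

**Lemma 5.4.** *Let $k\to\infty$ with $k\le\ln L$. Fix $K\ge1$, and put $T'=\min(T_{k-1},KT)$ and $w'=c/\sqrt{T'}$. The following events are $T$-negligible:*

*(i) $\kappa_n<k$, $\ N^*(w)\ge\eta T$ and $w_{\max}<\eta\sqrt T/(3k)$;*

*(ii) $\kappa_n<k$, $\ N(w')\ge\eta T$ and $w_{\max}\ge k\sqrt T/L$.*

*Proof.* (i) Cut $\lfloor w_v/w\rfloor$ disjoint pieces of length $w$ from each $J_v$. Every vertex yields fewer than $\nu=\lceil\eta T/(3k)\rceil$ pieces, and there are at least $\eta T\ge2k\nu$ pieces in total. We can therefore greedily form $k$ groups, each with between $\nu$ and $2\nu$ pieces, such that no vertex contributes to two groups.

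Different pairs of pieces are joined independently. By Lemmas 5.1 and 5.2 and (6), outside a $T$-negligible event there are $k$ pairwise joined pieces, one in each group. They belong to distinct vertices, which form a $K_k$ in $H$.

(ii) Note that $T\le T'\le KT$. Let $b$ have weight $w_{\max}$, and take $N=\lfloor\eta T\rfloor-1$ other vertices of weight at least $w'$. Each is non-adjacent to $b$ with probability at most $e^{-L'w'w_{\max}}=e^{-\Omega(k)}$. So at least half of them are neighbors of $b$, except with probability $2^Ne^{-\Omega(kN)}=e^{-\omega(T)}$.

The edges among these neighbors are independent of the edges at $b$ and have probability at least $p'=1-e^{-cL/T'}$. Since $k\le\ln L$, we have $L/T'\le y_k\le1$, and hence $T'p'=\Omega(L)$.

For large $k$, the function $(1-e^{-y})^{(k-1)/2}/y$ is increasing on $(0,2]$, as its logarithmic derivative shows. Together with $T'\le T_{k-1}$ and Lemma 5.1 this gives
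$$T'(p')^{(k-1)/2}\ge T_{k-1}\,p_{k-1}(c)^{(k-1)/2}\ge e^{\Omega(k)}.$$
We apply Lemma 5.2 with $k-1$, $T'$ and $\eta/(3K)$. Outside a $T$-negligible event the neighbors of $b$ contain a $K_{k-1}$, and then $H$ contains a $K_k$. ∎

### 5.2 Lower Bounds

We now show that in the two scenarios of Definition 3.3 the remaining cliques are cheap to avoid. For small $k$ their expected number may still be large, so a first moment bound alone does not suffice.

**Lemma 5.5.** *Fix $0<c<1$. Let $4\le k\le L$ and $T=T_k/c$. If $k\to\infty$, then*
$$\Pr[\kappa_n<k]\ge e^{-(A+o(1))T}\qquad\text{and}\qquad\Pr[\kappa_n<k+1]\ge e^{-(B+o(1))T}.$$
*If $k$ is fixed, then $\Pr[\kappa_n<k]\ge e^{-O(T)}$.*

*Proof.* Let $w=T^{-1/2}$. Choose $\varepsilon$ with $c'=(1+3\varepsilon)c<1$, and put $y=c'y_k=(1+3\varepsilon)L/T$. The letter $\ell$ stands for a quantity bounded by a fixed power of $\ln L$. It may change from line to line.

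*Step 1: Fixing the weights.* There are constants $C_1,C_2\ge1$ such that, with probability at least $1-2e^{-2AT}$, (1) holds with $t_0=\lceil C_1T\rceil$ and
$$\sum_v\min(1,w_v/w)^{20/9}\le C_2T.\tag{7}$$
Indeed, under (1) the left side is at most $t_0+\sum_v\min(1,\xi_v\sqrt{T/v})^{20/9}$. The last sum has independent terms in $[0,1]$ and mean $O(T)$, so Chernoff bounds apply. The bounds of Lemma 3.4 thus remain valid if we add (1) and (7) to the scenarios.

Fix $R$ and the stubs of the first $j$ vertices in one of these two events. Let $G'=G_m^n$ in the flat scenario, and let $G'$ be $G_m^n$ without vertex $1$ in the hub scenario. From now on, all vertices are vertices of $G'$. They have weight below $w$. Every edge that is not a loop comes from a stub of some $t>j$, and these stubs are independent.

It suffices to show that $G'$ has no one-subdivided $K_k$ with probability $e^{-o(T)}$, or $e^{-O(T)}$ if $k$ is fixed.

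*Step 2: Paths of length two.* Define
$$r_v=(1+v/T)^{-1/2},\qquad s_v=\max(w_v/w,\,r_v),\qquad\sigma_v=s_v^{4/5}.$$
Then $r_v\le s_v\le\sigma_v\le1$. By (7) we have $\sum_vs_v^{20/9}=O(T)$. Using Hölder's inequality for the second bound, we get, for some constant $C$,
$$\sum_v\sigma_v^3\le CT,\qquad\sum_{u<b}s_u^2=O(b^{1/10}T^{9/10})=O(Tr_b^{-1/5}).\tag{8}$$
From (1) and $X_j\ge\sqrt T/\ln^3T$ it follows that $1/X_{t-1}\le\ell wr_t$ for all $t>j$. So a stub of $t$ has target $u<t$ with probability at most
$$w_u/X_{t-1}\le\ell r_ts_u/T.\tag{9}$$

A *link* between $a<b$ is a choice of two stubs and their targets that would form a path $a,u,b$. The links with $u>b$ have total probability at most
$$\sum_{j<u\le n}\frac{m(m-1)w_aw_b}{X_{u-1}^2}\le\big((1+\varepsilon)L+\ell\big)\frac{\sigma_a\sigma_b}T,$$
where $\ell$ accounts for $u\le t_0$. By (8) and (9), the links with $u<b$ have total probability at most
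$$\ell\sum_{u<b}\frac{r_bs_u}T\cdot\frac{s_as_u}T\le\frac{\ell s_ar_b^{4/5}}T\le\frac{\ell\sigma_a\sigma_b}T.$$
All links between $a$ and $b$ together thus have total probability at most
$$(1+2\varepsilon)L\sigma_a\sigma_b/T\le y\sigma_a\sigma_b.\tag{10}$$

Put the links with $u<b$ into one class, and form one further class for each $u>b$. Different classes depend on disjoint sets of stubs, and each class has total probability at most $\ell/T=o(1)$. The first bound in (10) therefore gives
$$\Pr[\text{some link between $a$ and $b$ is present}]\le1-e^{-y\sigma_a\sigma_b}.\tag{11}$$

*Step 3: The case $k>(\ln L)^{2/3}$.* Let $p=1-e^{-y}=p_k(c')$ and $\rho_v=\min(1,(1+y)\sigma_v)$. The right side of (11) is at most $\min(p,y\sigma_a\sigma_b)\le p\sqrt{\rho_a\rho_b}$.

The links of a subdivided clique use disjoint sets of stubs. By Reimer's inequality and (8), $G'$ contains a one-subdivided $K_k$ with probability at most
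$$p^{\binom k2}\Big(\sum_v\rho_v^{(k-1)/2}\Big)^k\le\big(\ell\,Tp^{k/2}\,p^{-1/2}\big)^k.$$
Lemma 5.1 gives $Tp^{k/2}\le e^{-\Omega((\ln L)^{2/3})}$. By concavity $p\ge c'p_k$, so $p^{-1/2}\le e^{O((\ln L)^{1/3})}$. The probability therefore tends to zero.

*Step 4: The case $k\le(\ln L)^{2/3}$.* We apply the local lemma. There is one bad event for each choice of $k(k-1)$ stubs and targets that would form a one-subdivided $K_k$. By (8), (10) and $k\ge4$, their probabilities sum to at most
$$\mu:=y^{\binom k2}(CT)^k=CT\big(CTy^{k/2}\big)^{k-1}.$$
Here $p_k\to0$, so $y\le c''p_k$ for a constant $c''<1$. By (6), $Ty^{k/2}\le(c'')^{k/2}/c$. Hence $\mu=o(T)$ if $k\to\infty$, and $\mu=O(T)$ if $k$ is fixed.

It remains to check the condition at each stub. Let $\pi$ be a link between $a$ and $b$. The bad events in which $\pi$ connects two principal vertices have total probability at most
$$\Pr[\pi]\,y^{\binom k2-1}(\sigma_a\sigma_b)^{k-2}(CT)^{k-2}\le\Pr[\pi]\,\sigma_a^2\sigma_b^2\,\frac{\mu}{y(CT)^2}=O\Big(\frac{\Pr[\pi]\,\sigma_a^2\sigma_b^2}L\Big).$$

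Fix a stub of a vertex $t$. We sum $\Pr[\pi]\sigma_a^2\sigma_b^2$ over the links containing it. Given its target $u$, there are two possibilities for the second stub.

- It belongs to $t$ or $u$. These choices contribute at most $2m$.
- It belongs to a third vertex $v$ and has target $t$ or $u$. Then $v$ is an end of the link. By (8) and (9), these choices contribute at most $\sum_v\ell r_v\sigma_v^2/T\le\ell$.

The probabilities of the targets $u$ sum to at most one. So the bad events that depend on a given stub have total probability at most $\ell/L\le1/(4k^2)$. By the local lemma, none occurs with probability at least $e^{-4\mu}$. ∎

### 5.3 Tight Bounds and the Phase Transition

**Theorem 5.6.** *If $k\to\infty$ and $k=o(L/\ln L)$, then $-\ln\Pr[\kappa_n<k]\sim\min\{AT_k,BT_{k-1}\}$. If $k\ge4$ is fixed, then $-\ln\Pr[\kappa_n<k]=\Theta((\ln n)^{k/(k-2)})$.*

*Proof.* First let $k\to\infty$. The lower bound on the probability follows from Lemma 5.5, applied to $k$ and to $k-1$, by letting $c\to1$. For the upper bound we use the notation of Section 5.1. Given $\varepsilon$, we choose $\eta$ so that Theorem 3.5(b) holds with $4\eta$ in place of $\eta$.

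Suppose $k>\ln L$. We have $y_k=\zeta(2\ln L/(k-2))$ with $\zeta$ as in Lemma 5.1. The arguments of $\zeta$ for $k$ and $k-1$ are bounded, and their ratio tends to one. As $\zeta(x)\sim\ln(1/x)$ at zero, this gives $T_{k-1}\sim T_k$. The minimum is thus asymptotic to $BT$. Lemma 5.3 and Theorem 3.5(b) yield
$$\Pr[\kappa_n<k]\le e^{-(B-\varepsilon)T/(1+\varepsilon)^2}+e^{-\omega(T)}.$$

Suppose $k\le\ln L$. We use Lemma 5.4 with $K=A/B$, so that $BT'=\min\{AT_k,BT_{k-1}\}$. For large $n$, at least one of its two conditions on $w_{\max}$ always holds. Therefore
$$\begin{aligned}\Pr[\kappa_n<k]&\le\Pr[N^*(w)<\eta T]+\Pr[N(w')<\eta T]+e^{-\omega(T)}\\&\le e^{-(A-\varepsilon)T/(1+\varepsilon)^2}+e^{-(B-\varepsilon)T'/(1+\varepsilon)^2}+e^{-\omega(T)}.\end{aligned}$$
In both cases we let $\varepsilon\to0$.

For fixed $k$ we have $T_k\sim L^{k/(k-2)}$. The claim then follows from Lemma 5.5, Lemma 5.3 and Theorem 3.5(b). ∎

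**Corollary 5.7.** *For fixed $0<\alpha<1$,*
$$-\ln\Pr\big[\kappa_n<\lfloor(\log n)^\alpha\rfloor\big]\sim\frac{(m-1)B}{\alpha}\cdot\frac{\ln n}{\ln\ln n}.$$
*Moreover, $\Pr[\kappa_n<k]\le n^{-\Omega(1)}$ if and only if $k=O(\log\log n)$.*

*Proof.* In the first case $y_k\sim y_{k-1}\sim\alpha\ln L$. For the second claim, monotonicity in $k$ lets us assume $\ln L\le k\le\sqrt L$. In this range $y_k$ is bounded exactly if $k=O(\ln L)$. ∎

**Theorem 5.8.** *Let $k\sim\beta\sqrt{\ln\ln n}$ with $\beta>0$ fixed, and let $\beta_*=\sqrt{2/\ln(A/B)}$. Conditioned on $\kappa_n<k$, the maximum degree of $G_m^n$ is a.a.s. $\sqrt n(\ln n)^{-1/2+o(1)}$ if $\beta<\beta_*$, and $\sqrt n(\ln n)^{1/2+o(1)}$ if $\beta>\beta_*$.*

*Proof.* We have $T=T_k=L^{1+o(1)}$ and
$$T_{k-1}/T_k\sim L^{2/((k-2)(k-3))}\to e^{2/\beta^2}.$$
We use Lemma 5.4 with $K>e^{2/\beta^2}$, so that $T'=T_{k-1}$. We choose $\varepsilon$ small in terms of $\beta$, and then $\eta$ as in the proof of Theorem 5.6. The condition $\kappa_n<k$ has probability $e^{-\Theta(T)}$, so $T$-negligible events may be ignored after conditioning. In particular, we may assume that (1) holds with $t_0=\lceil L^{13}\rceil$. By Corollary 4.2, we may also assume that all vertices of weight at least $L^{-2}$ are among the first $t_0$.

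If $\beta<\beta_*$, then $BT_{k-1}$ exceeds $AT_k$ by a constant factor. By Theorems 3.5(b) and 5.6, the event $N(w')<\eta T$ has conditional probability $o(1)$. Lemma 5.4(ii) shows that a.a.s. $w'\le w_{\max}<k\sqrt T/L$. Thus $w_{\max}=L^{-1/2+o(1)}$.

If $\beta>\beta_*$, the event $N^*(w)<\eta T$ has conditional probability $o(1)$ for the same reason. Lemma 5.4(i) shows that a.a.s. $w_{\max}\ge\eta\sqrt T/(3k)$. On the other hand, $w_v^2\le\xi_v$. So one of the first $t_0$ weights exceeds $k\sqrt T$ with probability at most $t_0Q(k^2T)=e^{-\omega(T)}$. Thus $w_{\max}=L^{1/2+o(1)}$.

To pass from weights to degrees, consider the unconditioned model with such an $R$ fixed. The number of stubs of vertices $t>\max(v,t_0)$ with target $v$ is a sum of independent indicators. By (1) its mean is $O(w_v\sqrt n)$, and it is $\Theta(w_v\sqrt n)$ if $v\le t_0$. All other stubs add $O(t_0)$ to the degree of $v$. Chernoff bounds and the union bound show that the maximum degree is $\Theta(w_{\max}\sqrt n)$, except with probability $ne^{-\Omega(w_{\max}\sqrt n)}$. This exception is again $T$-negligible. ∎

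## 6 Conclusion

The failure probability in the somewhere-denseness theorem of [7] can be lowered to $n^{-\Theta(1/\log\log n)}$ and no further. We found the leading constant for this bound and for the tails at other growing sizes $k=o(\sqrt n)$ away from the typical size. In all these cases the cost is paid, to first order, by the weights alone. Whether it is best paid with or without a hub depends on how $k$ compares with $\sqrt{\log\log n}$.

Some questions remain open. For fixed $k\ge4$ we obtained the order of the exponent but not its constant. We did not describe the conditioned graph at $\beta=\beta_*$, nor the fluctuations of $\kappa_n$ around its typical size. Our results also concern only one-subdivisions. Since Section 3 does not refer to the subgraph being sought, it may be useful for the tails of deeper shallow minors as well.
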